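# Approximating Capacitated k-Median and k-Center with Vertex Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In capacitated clustering with vertex weights, a client takes one unit of capacity at its center and pays its weight times its distance. Kumar showed that, for every $p>1$, the $p$-norm of these costs is NP-hard to approximate within $n^{1-1/p-\epsilon}$. He asked whether the hardness extends to $k$-median ($p=1$). He also asked whether a constant factor is possible when a constraint is relaxed by a factor below 2.

We give three algorithms. All allow arbitrary metrics, arbitrary weights and non-uniform hard capacities.

1. For $k$-median we give a randomized $O(\log k)$-approximation that violates no constraint. It yields an $O(n^{1-1/p}\log k)$-approximation for every $p$-norm, so Kumar's exponent is tight.
2. For $k$-median we give an $O(1/\epsilon^2)$-approximation that opens at most $(1+\epsilon)k$ centers and respects all capacities. The best published factor in this setting was $O(1/\epsilon^5)$, for unit weights only.
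3. For $k$-center we give an $O(\epsilon^{-3}\log^2(1/\epsilon))$-approximation that opens at most $k$ centers and raises each capacity $L$ to $\lceil(1+\epsilon)L\rceil$. We show that a factor $\Omega(1/(\epsilon\log(1/\epsilon)))$ is necessary unless $\mathsf P=\mathsf{NP}$.

We do not settle whether $k$-median has a constant factor approximation with no relaxation.

**Keywords and phrases** capacitated clustering, vertex weights, $k$-median, $k$-center, bi-criteria approximation

## 1 Introduction

Capacities and weights are two standard additions to a clustering problem. A capacity limits how many clients a center can serve. A weight says how much the distance of a client matters. For $k$-center, either addition alone permits a constant factor approximation: see Plesník [17] for weights, and Cygan *et al.* [7] and An *et al.* [2] for capacities.

Kumar [15] found that the combination is much harder. It cannot be approximated within $n^{1-\epsilon}$ unless $\mathsf P=\mathsf{NP}$, and the $p$-norm version cannot be approximated within $n^{1-1/p-\epsilon}$. He gave an $n$-approximation for $k$-center, and a constant factor with $2k$ centers when the capacities are uniform. His lower bound says nothing at $p=1$, and he left that case open. He also asked for constant factors under smaller relaxations of the cardinality or the capacities.

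Capacitated $k$-median has been studied extensively for unit weights. The best published factor without relaxation is $O(\log k)$, due to Adamczyk *et al.* [1]. With $(1+\epsilon)k$ centers, Li [16] obtained $O(\epsilon^{-2}\log(1/\epsilon))$ when a location may be opened twice, and Dai and Li [8] obtained $O(\epsilon^{-5})$ for hard capacities. Cheng *et al.* [6] obtained $O(\log(1/\epsilon))$ for uniform capacities. Demirci and Li [9] relaxed the capacities by $1+\epsilon$ instead. These results do not cover weights. Replacing a heavy client by many copies changes the capacity it uses, and the costs $W(j)d(i,j)$ do not form a metric.

### Our results and techniques

We show that weights do not make capacitated $k$-median polynomially hard. It has a randomized $O(\log k)$-approximation (Theorem 6), which matches the published bound for unit weights. It follows that $1-1/p$ is the correct exponent for every $p$-norm (Corollary 7). With $(1+\epsilon)k$ centers the factor drops to $O(1/\epsilon^2)$ (Theorem 10), which improves on [8] even for unit weights.

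For $k$-center, we show that the polynomial hardness disappears once each capacity $L$ is raised to $\lceil(1+\epsilon)L\rceil$. No additional center is needed, and the factor is $O(\epsilon^{-3}\log^2(1/\epsilon))$ (Theorem 15). The dependence on $1/\epsilon$ must be polynomial (Theorem 2).

All three algorithms rest on one idea. For each weight threshold, take the clients above the threshold and ignore their weights. A set of centers that is good for each of these unweighted instances *separately* is good for the weighted instance. For the sum objective this holds with the true capacities. For the maximum objective it holds after a $1+\epsilon$ increase in capacity. We then choose one set of centers for all thresholds at once, using a common hierarchy of clusters.

We use several known ideas.

- The reduction in Section 3 adapts the arms of Kumar's gadget.
- Lemma 3 uses the alternating path argument from online metric matching [13, 14].
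- Moving the clients to $k$ points and embedding these in a tree is from [1].
- Grouping along a spanning tree, with a few fractional centers per group, goes back to Li's work [16]. We combine it with a dynamic program over convex envelopes.
- Section 7 uses the round-or-cut method [4]. Its cells adapt the decomposition of Chakrabarty *et al.* [5] into roundable sets and complete neighborhoods.

## 2 Problem statement

The input consists of a set $C$ of $n$ clients, a set $F$ of facilities, a metric $d$ on $V=C\cup F$ and an integer $k$. Distinct elements may be at distance zero. Client $j$ has a weight $W(j)\ge0$, and facility $i$ has an integer capacity $L(i)$. We may assume $1\le L(i)\le n$.

A solution is a set $S\subseteq F$ of at most $k$ centers and a map $\sigma:C\to S$ that sends at most $L(i)$ clients to each $i$. Capacities are *hard*: a facility is opened at most once. The assignment cost of $j$ is $W(j)d(j,\sigma(j))$. The $k$-median problem minimizes the sum of these costs, and the $k$-center problem minimizes their maximum. The problem in [15] is the case $C=F$.

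We assume that a solution exists and that some weight and some distance are positive. We write $\mathrm{OPT}$ for the optimum, $L(S)=\sum_{i\in S}L(i)$, and $y(S)=\sum_{i\in S}y_i$. The closed ball of radius $r$ around $v$ is $B(v,r)$. Throughout, $0<\epsilon\le1/2$ and $\log k$ stands for $\log(k+1)$. Polynomial time means polynomial in the input size and $1/\epsilon$.

## 3 Hardness of approximation

We first show how much can be expected from relaxing the capacities in $k$-center. We reduce from Vertex Cover in graphs of maximum degree three, which is NP-complete [11]. Let $E$ be the edge set and $\kappa$ the size of the cover sought.

Put $M=\lfloor1/\epsilon\rfloor-1$. For an integer $w\ge2$, let $s_l=(1+1/w)^l$, and let $m$ be the least integer with $s_m\ge w$. Then $m\le2w\ln w+1$. For small $\epsilon$ we can therefore choose $w=\Omega(1/(\epsilon\log(1/\epsilon)))$ with $6m<M$.

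Create a point for every vertex $u$ and every edge $e$. Join each incident pair by a path of length $s_m$, called an *arm*. It has *stations* at distances $s_0,\dots,s_{m-1}$ from $e$. Distances are shortest path distances.

- The point $e$ holds $M$ clients of weight 1.
- Station $l$ holds a facility of capacity $M+1$, one client of weight $w^2$, and $M$ clients of weight $w/s_l$.
- The point $u$ holds a facility of capacity $3M$.

The *gadget* of $u$ consists of $u$ and the stations on its arms. Set $k=2|E|m+\kappa$.

▶ **Lemma 1.** *If a vertex cover of size $\kappa$ exists, there is a solution of cost at most 1. Otherwise every solution costs at least $w$, even with capacities $\lceil(1+\epsilon)L(i)\rceil$.*

**Proof.** Given a cover, open all stations and the facilities of the cover. For each edge choose an arm leading to the cover. Move each group of $M$ clients on that arm, including those at $e$, one step towards the cover. Each moved client pays 1, and all other clients stay in place.

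Now take a solution of cost below $w$ with the raised capacities. Distinct facilities are at distance at least $1/w$, so the clients of weight $w^2$ force all stations to be open. The other clients at station $l$ travel less than $s_l$, so they stay in their gadget. The clients at $e$ travel less than $s_m$, so they stay on the two arms at $e$.

At most $\kappa$ vertex facilities are open. If they do not form a cover, take an uncovered edge. The gadgets of its endpoints have $g\le6m$ stations, of total capacity at most $g(M+2)$. These must serve at least $g(M+1)+M$ clients, which is impossible because $g<M$. ◀

▶ **Theorem 2.** *For every sufficiently small fixed $\epsilon$, it is NP-hard to approximate capacitated $k$-center with vertex weights within some factor $\Omega(1/(\epsilon\log(1/\epsilon)))$, even if the algorithm may use capacities $\lceil(1+\epsilon)L(i)\rceil$.*

**Proof.** This follows from Lemma 1 and the choice of $w$. ◀

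## 4 Removing the weights

We start with the sum objective. Round the positive weights down to powers of 3, and let $w_1>\dots>w_T$ be the resulting values. Let $C_t=\{j:W(j)\ge w_t\}$ and $C_0=\emptyset$. For a set $S$ with $L(S)\ge n$, let $c_t(S)$ be the least *unweighted* total distance of an assignment of $C_t$ to $S$ that respects the capacities. Define
$$\Phi(S)=\sum_t w_t\,c_t(S).$$
Let $\mathrm{cost}(S)$ be the least weighted cost of assigning all clients to $S$. It can be computed by minimum cost flow.

▶ **Lemma 3.** *If $L(S)\ge n$, then $\frac23\Phi(S)\le\mathrm{cost}(S)\le6\,\Phi(S)$.*

**Proof.** Restrict an optimal weighted assignment to each $C_t$. The distance of client $j$ is then counted with coefficient $\sum_{t:w_t\le W(j)}w_t\le\frac32W(j)$. This gives the first inequality.

For the second, split each center into slots of unit capacity. We place the classes $C_t\setminus C_{t-1}$ in order and never move a placed client. Let $a_t$ be the total distance of class $t$.

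Suppose $C_{t-1}$ has been placed, and let $\tau$ be an optimal assignment of $C_t$ to slots. For a new client $j_0$, look at the slot $\tau(j_0)$. If it is occupied by $j_1\in C_{t-1}$, look at $\tau(j_1)$, and continue until a free slot is found. Both assignments are injective, and the new clients occupy no slot. Hence these walks are finite and pairwise disjoint. Send each new client to the end of its walk. By the triangle inequality,
$$a_t\le c_t(S)+\sum_{s<t}a_s.$$
Put $A=\sum_tw_ta_t$. Since $\sum_{t>s}w_t\le w_s/2$, we get $A\le\Phi(S)+A/2$. Finally, put the clients of weight zero in any free slots. The weighted cost is at most $3A\le6\Phi(S)$. ◀

For the maximum objective, a single long walk would be too expensive. A small increase in capacity solves this problem.

▶ **Lemma 4.** *Let $C_1\subseteq\dots\subseteq C_T=C$ be any chain of client sets, and let $\rho_t>0$ satisfy $\rho_{t+1}\ge2\rho_t$. Let $b(i)\ge0$ be real capacities. Suppose each $C_t$ has a fractional assignment within distance $\rho_t$ that respects $b$. Then, for every integer $q\ge1$, there is an integral assignment of $C$ with loads at most $\lceil(1+2/q)b(i)\rceil$ in which each client of $C_t\setminus C_{t-1}$ travels at most $4q\rho_t$.*

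**Proof.** We verify Hall's condition. Fix $J\subseteq C$ and put $J_t=J\cap(C_t\setminus C_{t-1})$. Start with $X_{T+1}=Y_{T+1}=H_{T+1}=\emptyset$.

For $t=T,\dots,1$, let $g_t(v)=d(v,Y_{t+1}\cup J_t)$, where the distance to the empty set is infinite. Consider the $q$ shells
$$\{v:(2l-2)\rho_t<g_t(v)\le2l\rho_t\},\qquad l=1,\dots,q.$$
Let $H_t$ be a shell of least capacity, and let $l_t$ be its index. Put
$$X_t=\{v:g_t(v)\le(2l_t-1)\rho_t\},\qquad Y_t=\{v:g_t(v)\le2q\rho_t\}.$$
Then $Y_{t+1}\cup J_t\subseteq X_t\subseteq Y_t$ and $b(H_t)\le b(Y_t\setminus Y_{t+1})/q$.

Every $j\in J$ lies in exactly one set $X_t\setminus X_{t+1}$. Such a client belongs to $C_t$, because $J_s\subseteq X_{t+1}$ for $s>t$. A facility within $\rho_t$ of $j$ lies in $X_t\cup H_t$. If it lies in $X_{t+1}$, then it lies in $H_{t+1}$, since $\rho_t\le\rho_{t+1}$. The assignment of $C_t$ therefore gives
$$|J\cap(X_t\setminus X_{t+1})|\le b(X_t\setminus X_{t+1})+b(H_t)+b(H_{t+1}).$$
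Summing over $t$ gives $|J|\le(1+2/q)\,b(Y_1)$. Each point of $Y_1$ is within $2q\sum_{s\le t}\rho_s\le4q\rho_t$ of a client in some $J_t$. So Hall's condition holds. ◀

## 5 $O(\log k)$-approximation algorithm

This section and the next concern $k$-median.

First compute a constant factor solution $X\subseteq F$, $|X|\le k$, to the weighted problem without capacities [3]. Move every client to its nearest point of $X$. This changes the cost of any assignment by $O(\mathrm{OPT})$, so it suffices to approximate the new instance. From now on $\Phi$ refers to the new instance, and $S^*$ is its optimal set of centers.

We call the points of $X$ *terminals*, and assume that they are at positive distance from each other. Let $\pi(i)$ be a terminal nearest to facility $i$. For every terminal $x$,
$$d(x,\pi(i))\le2d(x,i).\tag{1}$$

Let $d_{\min}$ be the least positive distance. Put $r_0=0$ and $r_\ell=2^{\ell-1}d_{\min}$ for $1\le\ell\le H$, where $H$ is the first level with $r_H\ge2\,\mathrm{diam}(V)$.

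A *hierarchy* is a sequence of partitions of $X$, one for each level. Each partition refines the next, level 0 consists of singletons, and level $H$ is $\{X\}$. The parts are the inner nodes of a rooted tree. A set that occurs at several levels gives several nodes.

The leaves of the tree are the facilities. We attach $i$ to the part containing $\pi(i)$ at the lowest level with $r_\ell\ge d(i,X)$. This level has $r_\ell\le2d(i,X)$. Clients sit at the leaf of their terminal. Each inner node $P$ has a bound $\Delta_P$ on the diameter of the facilities below it.

Some inner nodes other than the root may be *marked*. The *block* of an unmarked node $a$ consists of $a$ and the marked nodes whose lowest unmarked ancestor is $a$. We turn the tree into a network with the following uncapacitated arcs.

- The arc from a child to its parent $P$ costs $\Delta_P$.
- The arc from a parent to a child costs zero.
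- Two marked nodes of the same block may be joined by a *link* in both directions. Its cost is at least the diameter of the facilities below the two nodes together.

Let $\hat d$ be the path distance in this network. Take $y\in[0,1]^F$ with $\sum_iL(i)y_i\ge n$. Define $\hat c_t(y)$ as the least cost of a flow in which each client of $C_t$ supplies one unit, leaf $i$ absorbs exactly $L(i)y_i$, and the root supplies the difference. Put $\hat\Phi(y)=\sum_tw_t\hat c_t(y)$. We identify sets with their indicator vectors, and write $U_a$ for the sum of $L(i)y_i$ over the leaves below $a$.

▶ **Lemma 5.**

1. *We have $\hat d\ge d$ between leaves. For a set $S$, the value $\hat c_t(S)$ is the optimal assignment cost of $C_t$ under $\hat d$. In particular, $\hat\Phi(S)\ge\Phi(S)$.*
2. *Increasing $y$ does not increase $\hat\Phi(y)$.*
3. *We can write $\hat\Phi(y)=\sum_{a\text{ unmarked}}\Psi_a$, where $\Psi_a$ is convex and is the value of a linear program of polynomial size. For a leaf, $\Psi_a$ depends only on $U_a$. For an inner node, it depends only on the sums $\sum_cU_c$ over the unmarked children $c$ of each node of its block.*

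**Proof.** A path from leaf $x$ to a node $P$ costs at least the distance from $x$ to every facility below $P$. This follows by induction on the number of arcs, and gives $\hat d\ge d$. The root can fill unused capacity at zero cost. Path decomposition and integrality of flows now give (1), and the same observation gives (2).

For (3), let $a$ be unmarked and not the root. No link leaves its subtree. Hence the net flow from $a$ to its parent $P$ equals $n_t(a)-U_a$, where $n_t(a)$ counts the clients of $C_t$ below $a$. This edge costs $\Delta_P\max\{0,n_t(a)-U_a\}$.

After these flows are fixed, each block is an independent, strongly connected flow problem. Its supplies are affine in the stated sums. Let $\Psi_a$ be the cost of the block of $a$ plus the cost of its parent edge, if any, summed over $t$ with coefficients $w_t$. The value of a minimum cost flow is convex in the supplies. ◀

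▶ **Theorem 6.** *Capacitated $k$-median with vertex weights has a randomized polynomial time algorithm that violates no constraint and has expected cost $O(\log k)\cdot\mathrm{OPT}$.*

**Proof.** Fakcharoenphol *et al.* [10] show how to sample a hierarchy on at most $k$ points with two properties. Parts at level $\ell$ have diameter at most $r_\ell$. For any two points $x,x'$, the lowest level $\ell$ at which they share a part has $\mathbb E[r_\ell]=O(\log k)\,d(x,x')$.

Use this hierarchy with $\Delta_P=3r_\ell$ at level $\ell$ and no marked nodes. Climbing from a terminal to level $\ell$ costs at most $6r_\ell$. By (1) and the rule for attaching facilities, $\mathbb E[\hat d(x,i)]=O(\log k)\,d(x,i)$. Hence $\mathbb E[\hat\Phi(S^*)]=O(\log k)\,\Phi(S^*)$.

With no marked nodes, $\Psi_a$ depends only on $U_a$. We can therefore minimize $\hat\Phi$ exactly by dynamic programming. The state of a subtree is its number of open facilities and their total capacity, which is at most $n|F|$. Children are combined one at a time. At the root we require at most $k$ facilities and capacity at least $n$. The resulting set $S$ has
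$$\mathrm{cost}(S)\le6\hat\Phi(S)\le6\hat\Phi(S^*).$$
Taking expectations and using $\Phi(S^*)\le\frac32\mathrm{cost}(S^*)$ completes the proof. ◀

### Generalizing to other cost functions

▶ **Corollary 7.** *For every $p\in[1,\infty]$, the same algorithm approximates the $p$-norm of the assignment costs within $O(n^{1-1/p}\log k)$ in expectation.*

**Proof.** Let $z$ be the cost vector of the output and $z^*$ the optimal vector for the $p$-norm. Then
$$\mathbb E\|z\|_p\le\mathbb E\|z\|_1\le O(\log k)\|z^*\|_1\le O(n^{1-1/p}\log k)\|z^*\|_p.$$
◀

Thus the exponent in the lower bound of [15] cannot be increased for any $p$, and no polynomial lower bound holds at $p=1$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

## 6 Relaxing the number of centers

We now build a hierarchy with constant distortion and few marked nodes. Each marked node will cost at most two additional centers.

Fix an integer $q\ge4$. A *component at level $\ell$* is a connected component of the graph that joins terminals at distance at most $r_\ell$. Put $N_0=X$. For $\ell\ge1$ and each component $A$ at level $\ell$, let $N_\ell\cap A$ be a maximal subset of $N_{\ell-1}\cap A$ with pairwise distances greater than $qr_\ell$.

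Give each point of $N_{\ell-1}\cap A$ a parent in $N_\ell\cap A$ within distance $qr_\ell$. A selected point is its own parent. This defines a hierarchy with one node at level $\ell$ for each point of $N_\ell$. The facilities below that node are within $(2q+1)r_\ell$ of the point, so we may take $\Delta=5qr_\ell$.

Mark a node at level $\ell$ if its component contains at least two points of $N_\ell$. Link two marked nodes at level $\ell$ if they contain terminals at distance at most $r_\ell$. The link costs $2\Delta+r_\ell$.

▶ **Lemma 8.** *Linked nodes lie in the same block. Every terminal $x$ and facility $i$ satisfy $\hat d(x,i)=O(q)\,d(x,i)$. At most $8k/q$ nodes are marked.*

**Proof.** The ancestors of two linked nodes at any higher level lie in one component. They are therefore both marked, or they are the same unmarked node. This proves the first claim.

If $d(x,i)=0$, then $x$ and $i$ hang from the same node at level 0, and $\hat d(x,i)=0$. Otherwise take the lowest level with $r_\ell\ge2d(x,i)$, so that $r_\ell<4d(x,i)$. By (1), the nodes containing $x$ and $\pi(i)$ at this level are equal or linked. The second of them has $i$ below it. Climbing, crossing and descending costs $O(qr_\ell)$.

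For the last claim, fix a minimum spanning tree of $X$. Its edges of length at most $r_\ell$ connect each component at level $\ell$. Let $x\in N_\ell$ be marked. The tree path from $x$ to another point of $N_\ell$ in its component leaves $B(x,qr_\ell/2)$. Before it does so, it uses edges of total length at least $(q/2-1)r_\ell\ge qr_\ell/4$.

Different marked points at one level use disjoint sets of edges. The number of marked nodes is thus at most
$$\frac4q\sum_{e}\ \sum_{\ell:\,r_\ell\ge d_e}\frac{d_e}{r_\ell}\le\frac{8k}q,$$
where $e$ ranges over the tree edges and $d_e$ is the length of $e$. ◀

Fix a price $\lambda>0$ per center. For an unmarked node $a$ and a vector $y$ on the leaves below it, define
$$\mathrm{val}_a(y)=\lambda\sum_iy_i+\sum_{a'}\Psi_{a'},$$
where $a'$ ranges over the unmarked nodes of the subtree of $a$. We use the formula for $\Psi$ from Lemma 5 for every total capacity. Let $L_a$ be the total capacity below $a$, and let $m_a$ be the number of marked nodes below $a$.

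We compute tables $G_a:\{0,\dots,L_a\}\to\mathbb R\cup\{\infty\}$ from the leaves upwards. Let $\breve G_a$ be the lower convex envelope of $G_a$ on $[0,L_a]$.

At a leaf, $G_a(0)=\mathrm{val}_a(0)$ and $G_a(L_a)=\mathrm{val}_a(1)$. All other entries are infinite. At an inner node, let $c$ range over the unmarked children of the nodes of its block, and define
$$R_a(U)=\min\Big\{\Psi_a+\sum_c\breve G_c(U_c)\ :\ U_c\in[0,L_c],\ \sum_cU_c=U\Big\}.$$
This is a linear program, and $R_a$ is convex. There are two cases.

- If the block contains a marked node, put $G_a(U)=R_a(U)$.
- Otherwise put $G_a(U)=\Psi_a(U)+\min\sum_cG_c(U_c)$, where the minimum is over integers $U_c$ with sum $U$.

In both cases $R_a\le G_a$ at the integers, and hence $R_a\le\breve G_a$.

▶ **Lemma 9.** *Let $a$ be unmarked.*

1. *Every set $Z$ of leaves below $a$ satisfies $G_a(L(Z))\le\mathrm{val}_a(Z)$.*
2. *For every real $U\in[0,L_a]$, we can compute $y$ with total capacity $U$, with $\mathrm{val}_a(y)\le\breve G_a(U)$, and with at most $2m_a+1$ fractional coordinates.*
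3. *For every integer $U$ with $G_a(U)<\infty$, we can compute $y$ with total capacity $U$, with $\mathrm{val}_a(y)\le G_a(U)$, and with at most $2m_a$ fractional coordinates.*

**Proof.** We use induction on the tree. Claim (1) is immediate from the definitions and $\breve G_c\le G_c$. At a leaf, (3) is immediate, and (2) follows from the convexity of $\Psi_a$.

Let $a$ be an inner node whose block has $b$ marked nodes. Take an optimal solution for $R_a(U)$. Call $U_c$ *regular* if it is an integer and $\breve G_c(U_c)=G_c(U_c)$. The endpoints $0$ and $L_c$ are regular, and $\breve G_c$ is linear between consecutive regular values.

Suppose two unmarked children of the same block node have irregular values. Increase one value and decrease the other at the same rate. This leaves $\Psi_a$ unchanged, by Lemma 5. One of the two directions does not increase the objective, and we follow it until a value becomes regular. After repeating this step, at most $b+1$ values are irregular.

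Apply (3) to the regular children and (2) to the others. The combined vector has value at most $R_a(U)$. Since $m_a=b+\sum_cm_c$, its number of fractional coordinates is at most
$$\sum_c2m_c+b+1=2m_a+1-b.$$
This proves (2), and it proves (3) when $b\ge1$. When $b=0$, apply (3) to the children using the optimal integers $U_c$. ◀

To keep bit lengths polynomial, we round each table entry down to a multiple of a number $\eta>0$ before using it. Claim (1) still holds, and now $R_a\le\breve G_a+\eta$. The same induction proves (2) and (3) with an additive error of $\eta$ per node of the subtree.

▶ **Theorem 10.** *Capacitated $k$-median with vertex weights has a deterministic polynomial time algorithm that respects all capacities, opens at most $(1+\epsilon)k$ distinct centers, and has cost $O(1/\epsilon^2)\cdot\mathrm{OPT}$.*

**Proof.** Take $q=\lceil32/\epsilon\rceil$. By Lemma 8, $\hat\Phi(S^*)=O(q)\,\Phi(S^*)$.

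Suppose we know a positive number $\beta\ge\hat\Phi(S^*)$. Put $\lambda=4\beta/(\epsilon k)$, and let $\eta$ be $\beta$ divided by the number of nodes. Choose an integer $U\ge n$ that minimizes the table at the root. Lemma 9 gives a vector $y$ with
$$\hat\Phi(y)+\lambda\,y(F)\le2\beta+\lambda k.$$
It has at most $16k/q\le\epsilon k/2$ fractional coordinates. The inequality gives $y(F)\le k+\epsilon k/2$ and $\hat\Phi(y)\le6\beta/\epsilon$.

Open the set $S$ of all facilities with $y_i>0$. Then $|S|\le(1+\epsilon)k$. By Lemmas 3 and 5,
$$\mathrm{cost}(S)\le6\hat\Phi(S)\le6\hat\Phi(y)\le36\beta/\epsilon.$$

We try the polynomially many relevant powers of two for $\beta$, and keep the best solution with at most $(1+\epsilon)k$ centers. If $\hat\Phi(S^*)>0$, one choice has $\hat\Phi(S^*)\le\beta\le2\hat\Phi(S^*)$, and the cost is $O(q/\epsilon)\cdot\mathrm{OPT}$. If $\hat\Phi(S^*)=0$, a choice with $36\beta/\epsilon<w_Td_{\min}$ forces cost zero. ◀

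## 7 Relaxing the capacities

We now turn to $k$-center. Choose $\delta=\Theta(\epsilon)$ such that $\delta\le\epsilon/11$ and $1/\delta$ is an integer. Put $K=2+2/\delta$. We first give a rounding procedure for an arbitrary nested family of sets of facilities. We then construct a suitable family.

### Rounding on nested cells

Suppose we have a sequence of partitions of $F$, starting with singletons, in which each partition refines the next. The parts are called *cells*. As before, equal sets at different levels are different cells.

Each cell $Q$ has a demand $D_Q\ge0$. A set $Z\subseteq F$ is *valid* if $L(Z\cap Q)\ge D_Q$ for every $Q$. We are given $y\in[0,1]^F$ with $\sum_{i\in Q}L(i)y_i\ge D_Q$ for every $Q$.

Algorithm 1 builds a set $S$ and *seals* some cells. A facility is *live* if it lies in no sealed cell, and $Q^\circ$ denotes the live facilities of $Q$. With respect to the current $S$, define
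$$s(Q)=y(Q)-|S\cap Q|,\qquad \nu(Q)=L(S\cap Q^\circ)+\sum_{i\in Q\setminus Q^\circ}L(i)y_i.$$
To *open in $Q$* means to add to $S$ a facility of largest capacity in $Q^\circ\setminus S$.

**Algorithm 1** Rounding

```
S ← ∅
for each cell Q, children before parents do
    while ν(Q) < D_Q do open in Q
    if s(Q) < 0 then fail at Q
    if s(Q) ≥ K then
        while s(Q) ≥ 2 and Q has a live unopened facility do open in Q
        seal Q
    end if
end for
return S
```

The first loop can always proceed. Indeed, if all of $Q^\circ$ is open, then $\nu(Q)\ge\sum_{i\in Q}L(i)y_i\ge D_Q$. A sealed cell has $s(Q)\ge1$, and nothing is opened in it afterwards.

▶ **Lemma 12.** *If Algorithm 1 does not fail, then $|S|\le y(F)$. Moreover, for every cell $Q$ and every $e\ge0$,*
$$(1+\delta)L(S\cap Q)\ge D_Q,\tag{2}$$
$$(1+\delta)L(S\cap Q)\ge\sum_{i\in Q}\min\{L(i),e\}\,y_i-Ke.\tag{3}$$

**Proof.** The top cells have $s(Q)\ge0$, which bounds $|S|$.

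We claim that when the openings for $Q$ are complete, every $\theta>0$ satisfies
$$y(\{i\in Q^\circ:L(i)\ge\theta\})\le|\{i\in S\cap Q^\circ:L(i)\ge\theta\}|+s(Q).\tag{4}$$
This holds before any opening for $Q$. For a singleton it is clear. For other cells, sum over the children, noting that a sealed child has no live facility and has $s\ge0$. Now let $u$ be the last capacity opened for $Q$. For $\theta\le u$, the openings leave the right side unchanged. For $\theta>u$, all facilities counted on the left are open, and $s(Q)\ge0$. This proves the claim.

Next we show that, just before $Q$ is sealed,
$$\sum_{i\in Q^\circ}L(i)y_i\le(1+\delta)L(S\cap Q^\circ).\tag{5}$$
This is clear if all of $Q^\circ$ is open. Otherwise $s(Q)<2$, so the second loop opened more than $2/\delta$ facilities, each of capacity at least $u$. Integrate (4) over $\theta\le u$, and use that all larger live facilities are open. The left side of (5) is then at most $L(S\cap Q^\circ)+2u$, which proves (5).

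Each facility stops being live at most once. Hence, at the time $Q$ is processed, (5) also holds with $Q\setminus Q^\circ$ in place of $Q^\circ$. Together with $\nu(Q)\ge D_Q$, this gives (2).

If $Q$ is sealed, the two versions of (5) give (3). If not, then $s(Q)<K$. Integrating (4) over $\theta\le e$ and adding the bound for $Q\setminus Q^\circ$ gives (3). Later openings preserve both inequalities. ◀

▶ **Lemma 13.** *If Algorithm 1 fails, we can find in polynomial time a linear inequality that every valid set satisfies and $y$ violates.*

**Proof.** Let the algorithm fail at $Q$, and consider its state at that moment. Let $\mathcal B$ be the family of maximal sealed cells below $Q$. We consider only the cells in the subtree of $Q$ that are neither sealed nor below a sealed cell.

For such a cell $I$ that opened a facility, let $u_I$ be the last capacity it opened. It is positive, and
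$$\nu(I)-u_I<D_I\tag{6}$$
held when $I$ was finished. Call $I$ *effective* if $u_I<u_{I'}$ for every proper ancestor $I'$, up to $Q$, that opened a facility. The cell $Q$ is effective, since it must have opened a facility in order to fail.

The unopened live facilities of an effective cell $I$ have capacity at most $u_I$. So no ancestor opened anything inside $I$, and (6) still holds.

Assign each facility of $Q^\circ$, and each cell of $\mathcal B$, to the lowest effective cell containing it. Let $A_I$ be the set of facilities assigned to $I$. We claim that every open facility $i\in A_I$ has $L(i)\ge u_I$. Take the cell that opened $i$ and those of its ancestors that opened something. The highest of them that minimizes $u$ is effective and contains $i$. It is therefore $I$ or an ancestor of $I$, and the claim follows.

Thus $u_I$ separates the open capacities in $A_I$ from the unopened ones. Every set $Z$ consequently satisfies
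$$L(Z\cap A_I)-L(S\cap A_I)\le u_I\big(|Z\cap A_I|-|S\cap A_I|\big).\tag{7}$$

Let $Z$ be valid, with indicator vector $z$. For $P\in\mathcal B$ assigned to $I$, put
$$\xi_P(z)=\frac1{u_I}\sum_{i\in P}L(i)(z_i-y_i).$$
For effective $I$, define the integers
$$n_I=|Z\cap A_I|-|S\cap A_I|+\sum_{P\text{ assigned to }I}\lceil\xi_P(z)\rceil,\qquad N_I=\sum_{I'}n_{I'},$$
where $I'$ ranges over the effective cells in the subtree of $I$.

We prove by induction that $N_I\ge0$ and $\sum_{I'}u_{I'}n_{I'}\le u_IN_I$. The maximal effective cells below $I$ have smaller $u$ and nonnegative $N$, which gives the second statement. Validity, (6) and (7) then give
$$-u_I<L(Z\cap I)-\nu(I)\le\sum_{I'}u_{I'}n_{I'}\le u_IN_I.$$
Since $N_I$ is an integer, $N_I\ge0$.

Taking $I=Q$ shows that every valid set satisfies the linear inequality
$$z(Q^\circ)-|S\cap Q^\circ|+\sum_{P\in\mathcal B}\big(\xi_P(z)+1\big)\ge0.$$
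At $z=y$, each $\xi_P$ vanishes. Each sealed cell has $s(P)\ge1$, so the left side is at most $s(Q)<0$. ◀

### Constructing the cells

Let $h$ be the least integer with $(1+\delta)^h\ge4K/\delta^2$, and put $\Gamma=32(h+1)$. Then $\Gamma=O(\delta^{-1}\log(1/\delta))$.

Fix a guess $R>0$ for the optimum. Give client $j$ the radius $R/W(j)$, or $\mathrm{diam}(V)$ if $W(j)=0$, and round it up to a power of $\Gamma$. In this section, $r_1<\dots<r_T$ are the resulting radii, and $C_t$ is the set of clients of radius at most $r_t$.

Consider the following system. It has one opening vector $y\in[0,1]^F$ and a separate assignment $x^t$ for each $t$:
$$y(F)\le k,\qquad\sum_ix^t_{ij}=1\ \ (j\in C_t),\qquad\sum_{j\in C_t}x^t_{ij}\le L(i)y_i,\tag{8}$$
together with $0\le x^t_{ij}\le y_i$, and $x^t_{ij}=0$ whenever $d(i,j)>r_t$. We refer to all these constraints as (8). If $R\ge\mathrm{OPT}$, the system has a 0/1 solution.

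Given a fractional solution, we construct cells of diameter at most $\Gamma r_t$ at level $t$. Level 0 consists of singletons of demand zero.

Fix $t\ge1$, and put $r=r_t$ and $\rho=(3h+3)r$. Call the cells of level $t-1$ *atoms*. They have diameter at most $r$. A client is *adjacent* to an atom if it is within $r$ of a facility in that atom. Atoms are labelled *free*, *strong*, *weak* or *island*.

**Algorithm 2** The cells of level $t$

Initially all atoms are free and $A=C_t$. While a free atom exists, choose one with the largest number $e$ of adjacent clients in $A$. Choose a facility $v$ in it as the *seed*. Set the *mass* of each facility $i$ in a free atom to $a_i=\min\{L(i),e\}y_i$. Facilities in other atoms keep their masses. Apply the first case that holds.

1. *The free atoms meeting $B(v,3\rho)$ have total mass at least $Ke/\delta$.* Label all free atoms meeting $B(v,5\rho)$ as strong, with seed $v$.
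2. *The strong atoms meeting $B(v,\rho)$ have total mass at least $Ke/\delta^2$.* Call these atoms the *hosts* of $v$. Label all free atoms meeting $B(v,3\rho)$ as weak, with seed $v$. Remove from $A$ each client that has more than half of its $x^t$-assignment on weak atoms.
3. *Otherwise,* put $A_l=A\cap B(v,(3l+2)r)$, and choose $l<h$ with $|A_{l+1}|\le(1+\delta)|A_l|$. All atoms adjacent to $A_l$ form a new island, whatever their earlier labels. Its demand is $|A_l|$. Remove $A_{l+1}$ from $A$.

At the end, each island is a cell. The atoms that are still strong form one cell per seed. Each atom that is still weak is a cell by itself. Only islands have positive demand.

▶ **Lemma 14.** *Algorithm 2 is well defined, and its cells have diameter at most $\Gamma r_t$. Every solution of (8) has capacity $\sum_{i\in Q}L(i)y_i\ge D_Q$ in each cell. If $S$ satisfies (2) and (3) for the given $y$, then $C_t$ has a fractional assignment to $S$ within distance $2\Gamma r_t$ with loads at most $(1+6\delta)L(i)$.*

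**Proof.** *The construction.* The set $A$ only shrinks. By (8) and the choice of $e$, every facility in a free or strong atom satisfies
$$\sum_{j\in A}x^t_{ij}\le a_i.\tag{9}$$

Two clients adjacent to the same atom are within $3r$ of each other. Case 3 therefore removes from $A$ every client adjacent to the new island. It follows that the islands are disjoint. It also follows that every client of $A$ has at least half of its assignment on free and strong atoms.

In case 3 we have $e>0$, since case 1 holds when $e=0$. The clients of $A_h$ are assigned only to atoms meeting $B(v,\rho)$. By (9) and the failure of the first two cases, $|A_h|<4Ke/\delta^2$. The set $A_0$ contains the $e$ clients adjacent to the chosen atom. So the required $l$ exists by the choice of $h$, and the chosen atom joins the island.

Every iteration labels its chosen atom, so the algorithm terminates. All cells have diameter at most $10\rho+2r\le\Gamma r$. An island contains every facility within $r$ of its set $A_l$. This proves the statement about solutions of (8).

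*Later iterations do not interfere.* The hosts or the island of a seed $v'$ consist of atoms meeting $B(v',\rho)$.

After case 1 at $v$, all later seeds are farther than $5\rho$ from $v$. So the atoms counted in case 1 never join an island. The final strong cell $Q$ of $v$ therefore has mass $a(Q)\ge Ke/\delta$, where $e$ is the value used at $v$. By (3),
$$(1+\delta)L(S\cap Q)\ge(1-\delta)\,a(Q).\tag{10}$$

After case 2 at $v$, all later seeds are farther than $3\rho$ from $v$. So the hosts of $v$ remain strong, and different seeds have disjoint hosts.

*The assignment.* Send each client removed in case 3 to the island created in that step. By (2), an island $Q$ receives at most $(1+\delta)^2L(S\cap Q)$ clients.

For a client removed in case 2, keep only the part of its assignment that was on weak atoms at that moment. Scale this part up to one unit, which takes a factor below 2. A client that is never removed keeps its assignment, which uses only strong and weak atoms.

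Consider the atoms labelled weak by a seed $v$. Every client that still uses them was in $A$ when they were labelled. By (9) and the failure of case 1, they now carry a load of at most $2Ke/\delta$. Move this load to the facilities in the hosts of $v$, in proportion to their masses. This adds at most $2\delta a_i$ to each such facility $i$.

A strong cell $Q$ now carries at most $(1+2\delta)a(Q)$. Within every cell, spread the load over the open centers in proportion to their capacities. By (10), the ratio of load to capacity is at most
$$\frac{(1+2\delta)(1+\delta)}{1-\delta}\le1+6\delta.$$

The longest route goes from a client to a weak atom, then to its seed, then to a host, and finally across a strong cell. Its length is at most
$$r+(3\rho+r)+\rho+(10\rho+2r)\le2\Gamma r.$$
◀

▶ **Theorem 15.** *Capacitated $k$-center with vertex weights has a deterministic polynomial time algorithm that opens at most $k$ distinct centers, assigns at most $\lceil(1+\epsilon)L(i)\rceil$ clients to center $i$, and has cost $O(\epsilon^{-3}\log^2(1/\epsilon))\cdot\mathrm{OPT}$.*

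**Proof.** We use the following consequence of the ellipsoid method [12, Chapter 6]. Let $\mathcal K$ be a 0/1 polytope. Suppose a polynomial time procedure, given any rational point, either stops or separates the point from $\mathcal K$. Then in polynomial time we either reach a point at which it stops or conclude that $\mathcal K$ is empty.

Let $\mathcal K$ be the convex hull of the 0/1 solutions of (8). Given a point, return a violated constraint of (8) if there is one. Otherwise run Algorithm 2 for every level, and then run Algorithm 1. By Lemma 14, the centers of every 0/1 solution form a valid set. So if Algorithm 1 fails, Lemma 13 separates the point from $\mathcal K$.

If $R\ge\mathrm{OPT}$, we therefore obtain a set $S$ with $|S|\le k$ that satisfies (2) and (3). By Lemma 14, we can apply Lemma 4 with $\rho_t=2\Gamma r_t$ and $q=1/\delta$, and with capacities $(1+6\delta)L(i)$ on $S$ and zero elsewhere. Since
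$$(1+2\delta)(1+6\delta)\le1+11\delta\le1+\epsilon,$$
the loads are as claimed. A client of positive weight travels at most $8\Gamma^2R/(\delta W(j))$, so the cost is at most $8\Gamma^2R/\delta$. The assignment is found by maximum flow.

We try every positive value $W(j)d(i,j)$ for $R$. To cover the case $\mathrm{OPT}=0$, we also try one $R>0$ for which $8\Gamma^2R/\delta$ is below all these values. We return the best solution found. ◀

## 8 Conclusion and open problems

The polynomial hardness of weighted capacitated clustering depends on both the objective and the exactness of the capacities. For the sum objective there is a logarithmic approximation, and $(1+\epsilon)k$ centers give a constant factor. For the maximum objective, capacities $\lceil(1+\epsilon)L(i)\rceil$ give a constant factor with $k$ centers.

Our results do not exclude a super-constant lower bound of at most logarithmic order for weighted $k$-median without relaxation. Deciding whether that problem has a constant factor approximation is the main remaining question. It would also be interesting to close the gap between Theorems 2 and 15, and to extend Theorem 15 to finite $p$.
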